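\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Homeo}{\mathrm{Homeo}}
\DeclareMathOperator{\dom}{dom}

\title{On the representation of linear group equivariant operators via permutant measures on infinite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

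\begin{document}
\maketitle

\begin{abstract}
A permutant measure is a conjugation-invariant signed measure on a group of transformations of a signal domain. Bocchi, Botteghi, Brasini, Frosini and Quercioli proved that these measures produce all linear group equivariant non-expansive operators (GENEOs) when the domain is finite and the action is transitive, and proposed an extension to topological groups. In this paper we remove the finiteness assumption. For an arbitrary group acting on a countable set, transitively or not, we determine which operators are representable and the infimum of the total variations of the representing measures. On every connected homogeneous Riemannian manifold we prove that each linear GENEO is represented by a permutant measure on the homeomorphism group, of total variation at most $1+\eps$. The $\eps$ cannot be removed, even on the two-dimensional sphere. The representation also holds for every transitive action of a compact metrizable group, with measure-preserving bijections in place of homeomorphisms. The proofs rely on an equivariant Birkhoff--von Neumann theorem and on invariant random matchings.
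\end{abstract}

\section*{Introduction}

Equivariant operators allow us to build known symmetries of the data into a learning system. Those that are also non-expansive, called GENEOs, have been proposed as models of observers and as components of neural networks \cite{BFGQ}. A basic problem of the theory is to find constructions that yield all of them.

Linear equivariant operators on a homogeneous space can be described by convolution kernels \cite{KT}. Bocchi, Botteghi, Brasini, Frosini and Quercioli \cite{BBBFQ} gave a different description, in which the operator is a weighted sum of global, invertible rearrangements of the signal. They proved that if $G$ acts transitively on a finite set $X$, then every linear $G$-equivariant operator on $\R^X$ has the form
\[
F(\varphi)=\sum_{h\in\Aut(X)}\varphi h^{-1}\,\mu(h),\qquad \sum_{h\in\Aut(X)}|\mu(h)|=\|F\|,
\]
where $\mu$ is a \emph{permutant measure}, i.e., it is invariant under conjugation by $G$. They also indicated topological groups as the next case to be studied. Measures on maps between two different sets were introduced in \cite{AFF}, and Conti, Frosini and Quercioli \cite{CFQ} have recently proved the corresponding representation theorem. In that theorem the domains are still finite, the action on the target domain is transitive, and the maps are no longer required to be invertible.

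The proof in \cite{BBBFQ} takes a Birkhoff--von Neumann decomposition and averages it over $G$. Both steps meet obstacles on infinite domains. A non-compact group has no invariant probability measure to average with. Moreover, on a manifold the decomposition may not exist: the operator that averages a signal on the sphere over circles of a fixed radius is not an average of homeomorphisms.

In this paper we prove that the representation theorem nevertheless extends, with invertible maps, in two directions.
\begin{enumerate}
\item Let $X$ be countable and let $G$ be \emph{any} group of permutations of $X$. A linear equivariant operator is representable if and only if it is also bounded on $\ell^1$ and all rows and columns of its matrix have the same sum. The infimum of the total variations is the larger of its $\ell^1$ and $\ell^\infty$ operator norms (Theorem~\ref{thmA}). This contains the theorem of \cite{BBBFQ}.
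\item Let $X=G/K$, with $K$ compact. If $G$ is \emph{any} Lie group and $X$ is connected, then every bounded linear equivariant operator $F$ is represented by a permutant measure on the homeomorphism group of $X$, with total variation arbitrarily close to $\|F\|$. Volume-preserving homeomorphisms suffice exactly when $G$ is unimodular. With measure-preserving bijections, the result holds for all compact metrizable groups and all unimodular Lie groups, without connectedness (Theorem~\ref{thmB}).
\end{enumerate}
We assume neither amenability of the group nor regularity of the kernel.

Several earlier results are related to ours. Without a group, the Birkhoff--von Neumann theorem was extended to infinite matrices by Kendall \cite{Ke} and R\'ev\'esz \cite{Re}. Invariant random perfect matchings of Cayley graphs were constructed by Lyons and Nazarov \cite{LN} and by Cs\'oka and Lippner \cite{CL}; here we need prescribed marginals and arbitrary actions. For this we use the halving technique from bipartite edge colouring \cite{Ga}, randomized in the spirit of dependent rounding \cite{GKPS}. For compact groups, the common transversals of Ando and Thom \cite{AT} give Borel bijections of $X$ with graph in a prescribed orbit of $X\times X$. We need such bijections to be continuous or measure-preserving, and we obtain them by allowing a small part of the graph to leave the orbit. Our tools are the augmenting path method of Elek and Lippner \cite{EL}, the mass transport principle \cite{BS}, and the Lusin theorem of Oxtoby and White \cite{Ox,Wh}.

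The paper is organized in the following way. Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:countable} and~\ref{sec:homogeneous} contain the representation theorems for countable sets and for homogeneous spaces. In Section~\ref{sec:geneo} we apply them to GENEOs and show that the bound on the total variation is sharp. Section~\ref{sec:discussion} contains some final comments.

\section{Mathematical setting}\label{sec:setting}

Let $X$ be a locally compact, second countable Hausdorff space on which a group $G$ acts by homeomorphisms. Our signals form the space $C_0(X)$ of real continuous functions vanishing at infinity, with the norm $\|\cdot\|_\infty$. If $X$ is finite, this space is $\R^X$. We write $C_c(X)$ for the functions with compact support. Composition is denoted by juxtaposition, and $\|\mu\|$ is the total variation of a signed measure $\mu$.

By a \emph{homogeneous space} we will always mean $X=G/K$, where $G$ is a locally compact second countable group and $K$ is a compact subgroup. In this case $o$ denotes the coset $K$, $\lambda$ is a left Haar measure, and $\Delta$ is the modular function, so that $\lambda(Sa)=\Delta(a)\lambda(S)$. The image of $\lambda$ under $g\mapsto go$ is a $G$-invariant Radon measure $m$ on $X$. Every other such measure is a multiple of $m$. The action is proper, and hence the orbits of $G$ in $X\times X$ are closed. Every connected homogeneous Riemannian manifold is a homogeneous space of its isometry group, which is a Lie group.

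\subsection{Group equivariant operators}

\begin{defn}
A \emph{linear group equivariant operator} (linear GEO) is a bounded linear map $F\colon C_0(X)\to C_0(X)$ with $F(\varphi g)=F(\varphi)g$ for all $\varphi\in C_0(X)$ and $g\in G$. It is a \emph{linear GENEO} if its operator norm satisfies $\|F\|\le1$.
\end{defn}

We recall the usual description by kernels.

\begin{lem}\label{lem:kernel}
Let $X=G/K$ be a homogeneous space. The formula
\[
F(\varphi)(go)=\int_X\varphi(gy)\,d\nu(y)
\]
defines a linear isometry from the $K$-invariant finite signed measures $\nu$ on $X$ onto the linear GEOs. Every bounded linear equivariant map from $C_0(X)$ to the bounded continuous functions has this form.
\end{lem}

\begin{proof}
Given such a map $F$, let $\nu$ represent the functional $\varphi\mapsto F(\varphi)(o)$. Equivariance gives the formula, the $K$-invariance of $\nu$, and $\|F\|=\|\nu\|$. Conversely, the formula defines an element of $C_0(X)$ by dominated convergence, because $gy\to\infty$ as $g\to\infty$.
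\end{proof}

We call $\nu$ the \emph{kernel} of $F$. For $y\in X$, we denote by $\sigma_y$ the unique $K$-invariant probability measure on the orbit $Ky$. Every kernel satisfies $\nu=\int\sigma_y\,d\nu(y)$.

\subsection{Permutant measures}

The letter $H$ will denote one of the following Polish groups. The first is $\Homeo(X)$, with the topology of uniform convergence on the one-point compactification. For discrete $X$ this is the group $\Aut(X)$ of all permutations. On a homogeneous space we also consider the closed subgroup $\Homeo(X,m)$ of homeomorphisms preserving $m$, and the group $\Aut(X,m)$ of $m$-preserving Borel bijections modulo null sets, with the weak topology.

\begin{defn}
A \emph{permutant measure} on $H$ is a finite signed Borel measure $\mu$ such that $\mu(gSg^{-1})=\mu(S)$ for every Borel set $S\subseteq H$ and every $g\in G$. We set
\[
F_\mu(\varphi):=\int_H\varphi h^{-1}\,d\mu(h).
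\]
If $H$ consists of homeomorphisms, the integral is taken pointwise. If $H=\Aut(X,m)$, it is a weak$^*$ integral in $L^\infty(m)$.
\end{defn}

For finite $X$ this is the definition in \cite{BBBFQ}.

\begin{prop}\label{prop:easy}
If $\mu$ is a permutant measure, then $F_\mu$ is a linear GEO and $\|F_\mu\|\le\|\mu\|$. In particular, for $H=\Aut(X,m)$ the class $F_\mu(\varphi)$ has a unique representative in $C_0(X)$.
\end{prop}

\begin{proof}
The bound is clear, and equivariance follows from $\varphi gh^{-1}=\varphi(ghg^{-1})^{-1}g$. If $H$ consists of homeomorphisms, then $F_\mu(\varphi)\in C_0(X)$ by dominated convergence. Otherwise, $\psi=F_\mu(\varphi)$ satisfies $\|\psi g-\psi\|_\infty\le\|\mu\|\,\|\varphi g-\varphi\|_\infty$, which tends to $0$ as $g$ tends to the identity. Thus $\psi$ is the limit in $L^\infty(m)$ of its convolutions with an approximate identity of $G$. These are continuous, so $\psi$ has a bounded continuous representative, which is unique because $m$ has full support. Now Lemma~\ref{lem:kernel} applies.
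\end{proof}

\section{Representation of linear GEOs on countable sets}\label{sec:countable}

In this section $X$ is a finite or countably infinite discrete set. A bounded linear operator $F$ on $C_0(X)$ is determined by its matrix $B(x,y):=F(\one_y)(x)$, where $\one_y$ is the indicator function of $y$. We have $\|F\|=\sup_x\sum_y|B(x,y)|$, and we set
\[
\|F\|_1:=\sup_y\sum_x|B(x,y)|\in[0,\infty].
\]
The operator $F$ is equivariant if and only if $B$ is \emph{invariant}, i.e., $B(gx,gy)=B(x,y)$ for all $g\in G$. A \emph{line} of a matrix is a row or a column.

\begin{thm}\label{thmA}
Let $G$ be any subgroup of $\Aut(X)$, and let $F$ be a linear GEO with matrix $B$. A permutant measure $\mu$ on $\Aut(X)$ with $F=F_\mu$ exists if and only if $\|F\|_1<\infty$ and all lines of $B$ have the same sum. In this case
\[
\inf\{\|\mu\|:F_\mu=F\}=\max\{\|F\|,\|F\|_1\}.
\]
The infimum is attained if $X$ is finite, or if all lines of $|B|$ have the same sum.
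\end{thm}

The proof requires two lemmas.

\begin{lem}[Equivariant Birkhoff--von Neumann decomposition]\label{lem:bvn}
Let $A$ be a non-negative invariant matrix all of whose lines have sum $1$. Then there is a permutant probability measure $\mu$ with $A(x,y)=\mu\{h:h(y)=x\}$ for all $x,y\in X$.
\end{lem}

\begin{proof}
We first describe a random halving of a non-negative integer matrix $M$ with line sums at most $2^j$, where $j\ge1$. Each line contains finitely many odd entries. Independently in each line, choose a uniformly random pairing of its odd entries, leaving one of them unpaired if their number is odd. Join paired entries by an edge. Every odd entry has at most one partner in its row and at most one in its column. Therefore the components of this graph are finite or infinite paths, and cycles along which the two kinds of edges alternate. Each component thus has exactly two assignments of signs $\pm1$ for which partners have opposite signs. Choose between them by a fair coin, independently for different components. Let $S$ be the matrix of signs, with $0$ at the even entries, and set $M':=(M+S)/2$.

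The matrix $M'$ has non-negative integer entries, and $\E M'=M/2$. A line of $M$ with even sum $\ell$ becomes a line with sum $\ell/2$. A line with odd sum $\ell$ becomes a line with sum $(\ell\pm1)/2$. Hence the line sums of $M'$ are at most $2^{j-1}$. An enumeration of $X\times X$ can be used to name the components and their sign assignments, and this shows that the law of $M'$ depends measurably on $M$. That law does not depend on the enumeration. Consequently, halving a random matrix with $G$-invariant law gives a random matrix with $G$-invariant law.

Now start from the invariant matrix $\lfloor2^kA\rfloor$ and halve it $k$ times. We obtain a $G$-invariant probability measure, with mean $2^{-k}\lfloor2^kA\rfloor$, on the compact metrizable space of $0$--$1$ matrices having at most one $1$ in each line. A weak limit point of these measures as $k\to\infty$ is $G$-invariant and has mean $A$. Under this limit each line sum is at most $1$ and has expectation $1$, so almost surely all line sums equal $1$. The limit is therefore carried by permutation matrices, on which $G$ acts by conjugation.
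\end{proof}

\begin{lem}\label{lem:complete}
Let $A$ be a non-negative invariant matrix with line sums at most $t_0$, and let $t>t_0$. Then there is a non-negative invariant matrix $C$ such that all lines of $A+C$ have sum $t$.
\end{lem}

\begin{proof}
Let $\one$ be the constant vector, and consider the positive vectors $a:=t\one-A\one$ and $b:=t\one-A^{\mathsf T}\one$. The line sums of $(A^{\mathsf T})^k$ are at most $t_0^k$, so we can define
\[
R:=\sum_{k\ge0}t^{-k-1}(A^{\mathsf T})^k,\qquad C(x,y):=a(x)R(x,y)b(y).
\]
The series for $Rb$ and $R^{\mathsf T}a$ telescope, giving $Rb=R^{\mathsf T}a=\one$. Therefore $C\one=a$ and $C^{\mathsf T}\one=b$. Clearly $C$ is non-negative and invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
If $F=F_\mu$, then $B(x,y)=\mu\{h:h(y)=x\}$. Along each line these sets partition $\Aut(X)$. Hence each line of $B$ has sum $\mu(\Aut(X))$, and each line of $|B|$ has sum at most $\|\mu\|$. This proves necessity and the lower bound.

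Conversely, assume that $\|F\|_1<\infty$ and that all lines of $B$ have sum $s$. Let $B^+$ and $B^-$ be the positive and negative parts of $B$, and let $t_0$ be the supremum of the line sums of $B^+$. If a line has sum $r$ in $B^+$, it has sum $r-s$ in $B^-$. Hence $t_0\ge s$ and $\max\{\|F\|,\|F\|_1\}=2t_0-s$. For $t>t_0$, apply Lemma~\ref{lem:complete} to $B^+$. All lines of $B^++C$ have sum $t$, and all lines of $B^-+C$ have sum $t-s$. By Lemma~\ref{lem:bvn}, these matrices are represented by non-negative permutant measures of masses $t$ and $t-s$. Their difference represents $F$ and has total variation at most $2t-s$.

If all lines of $|B|$ have the same sum, we can take $t=t_0$ and $C=0$. If $X$ is finite, the representing measures form a finite-dimensional affine space, on which the norm has a minimum.
\end{proof}

We can now identify the transitive actions for which the theorem of \cite{BBBFQ} holds unchanged. We denote the stabilizer of $x$ by $G_x$.

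\begin{cor}\label{cor:trans}
If $G$ acts transitively on the countable set $X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $|G_xy|=|G_yx|$ whenever both orbits are finite;
\item[(b)] every linear GEO $F$ equals $F_\mu$ for a permutant measure with $\|\mu\|=\|F\|$;
\item[(c)] every linear GEO equals $F_\mu$ for some permutant measure.
\end{enumerate}
\end{cor}

\begin{proof}
The orbit of $(x,y)$ occupies $|G_xy|$ positions in each row and $|G_yx|$ positions in each column. If $B(x,y)\ne0$, both numbers are finite, because the rows of $B$ are summable and its columns lie in $C_0(X)$. Thus (a) implies that all lines of $B$ contain the same non-zero entries with the same multiplicities, and Theorem~\ref{thmA} gives (b). Clearly (b) implies (c). Finally, if both numbers are finite, the indicator of the orbit of $(x,y)$ is the matrix of a linear GEO. Under (c), its row sums and column sums must agree.
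\end{proof}

Condition (a) holds whenever the stabilizers are finite, and in particular when $X$ is finite.

\begin{ex}
Let $X$ be the vertex set of the $3$-regular tree, and let $G$ be the group of automorphisms fixing an end. This action is transitive. If $p(x)$ is the neighbour of $x$ towards that end, then $\varphi\mapsto\varphi p$ is a linear GENEO with row sums $1$ and column sums $2$. Hence it is not representable.
\end{ex}

\begin{ex}
Let $X=\{1,\dots,2k\}$, let $G$ be trivial, and set $F(\varphi)(x):=(-1)^x(\varphi(1)-\varphi(2))/2$. All line sums vanish, $\|F\|=1$ and $\|F\|_1=k$. So $F$ is a representable GENEO, but the least total variation of a representing measure is $k$.
\end{ex}

\section{Representation of linear GEOs on homogeneous spaces}\label{sec:homogeneous}

We say that $G$ is \emph{pro-Lie} if it has compact normal subgroups $N_0\supseteq N_1\supseteq\cdots$ with trivial intersection such that each $G/N_j$ is a Lie group. Among locally compact second countable groups, this class contains all Lie groups, all compact groups and all connected groups \cite{MZ}.

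\begin{thm}\label{thmB}
Let $X=G/K$ be a homogeneous space. Assume one of the following:
\begin{enumerate}
\item[(i)] $G$ is a Lie group, $X$ is connected, and $H=\Homeo(X)$;
\item[(ii)] $G$ is a unimodular Lie group, $X$ is connected, and $H=\Homeo(X,m)$;
\item[(iii)] $G$ is a unimodular pro-Lie group, and $H=\Aut(X,m)$.
\end{enumerate}
Then for every linear GEO $F$ there is a permutant measure $\mu$ on $H$ with $F=F_\mu$, and
\[
\inf\{\|\mu\|:F_\mu=F\}=\|F\|.
\]
If $G$ is not unimodular, some linear GENEO is represented by no permutant measure on $\Homeo(X,m)$ or on $\Aut(X,m)$.
\end{thm}

The main step is the construction, for each $y\in X$, of a random $h\in H$ with conjugation-invariant law such that $h(o)\in Ky$ with high probability (Proposition~\ref{prop:key}). We start from a map defined on a small set, spread it over most of $X$, close it up to a bijection, and finally make it continuous.

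We will use the following convention. A \emph{random} set or map is a jointly Borel family indexed by a standard probability space with a measure-preserving Borel action of $G$, and it is \emph{always required to be equivariant}: $A_{g\omega}=gA_\omega$ and $h_{g\omega}=gh_\omega g^{-1}$. The group acts trivially on labels and colours. We may discard invariant null sets and enlarge the probability space by independent factors. These factors will be Poisson processes on $G$ or on $G\times[0,1]$, on which $G$ acts by left translation. For a random subset $A$ of a homogeneous space, the \emph{density} $d(A):=\Pb(x\in A)$ does not depend on $x$. By Fubini's theorem,
\begin{equation}\label{eq:density}
\E\,m(A\cap C)=d(A)\,m(C)\quad\text{for every Borel set }C.
\end{equation}

\begin{rem}\label{rem:colour}
We will use a standard colouring device (cf.\ \cite{KST}). Suppose that the vertices of a locally finite graph carry distinct labels in $\{0,1\}^\N$. Colour each vertex by the shortest initial segment of its label that is not an initial segment of the label of a neighbour. There are countably many colours, and neighbours have different colours. The colouring is Borel and equivariant if the graph and the labels are.
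\end{rem}

\subsection{Matchings in an orbit}

Let $Y,Y'$ be homogeneous spaces of $G$, and let $O$ be the orbit of a point $(y,y')\in Y\times Y'$. Fix a non-zero invariant Radon measure $m_O$ on $O$. Its marginals $m_Y$ and $m_{Y'}$ are invariant Radon measures.

\begin{defn}
A \emph{matching in $O$} is a Borel bijection $f\colon U\to V$ between Borel sets $U\subseteq Y$ and $V\subseteq Y'$, whose graph lies in $O$ and which takes $m_Y|_U$ to $m_{Y'}|_V$. It is \emph{non-trivial} if $m_Y(U)>0$.
\end{defn}

\begin{lem}\label{lem:seed}
If $G$ is a Lie group and the stabilizers $L,L'$ of $y,y'$ are isomorphic Lie groups, then $O$ contains a non-trivial matching.
\end{lem}

\begin{proof}
The manifolds $Y,Y'$ have the same dimension $n$. The projections $p\colon O\to Y$ and $p'\colon O\to Y'$ are submersions, and their fibres $L/(L\cap L')$ and $L'/(L\cap L')$ have the same dimension.

Suppose that this dimension is $0$. Then $L$, $L'$ and $L\cap L'$ have the same identity component. Since $L$ and $L'$ have the same finite number of components, $p$ and $p'$ are coverings of the same degree $q$. On a small open set $S\subseteq O$ both are injective, and by invariance $m_Y(pS')=q\,m_O(S')=m_{Y'}(p'S')$ for all Borel sets $S'\subseteq S$. So $p'(p|_S)^{-1}$ is a non-trivial matching.

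Now suppose that the fibres have positive dimension; then $n\ge1$. At $z=(y,y')$ the kernels of $dp$ and $dp'$ have the same dimension, so they have a common complement $W$ in $T_zO$. They also intersect trivially, since $O\subseteq Y\times Y'$. Choose a small $(n+1)$-dimensional submanifold $Z\subseteq O$ through $z$ with $W\subseteq T_zZ$. Both $p|_Z$ and $p'|_Z$ are submersions. Let $\alpha,\alpha'$ be local volume forms defining $m_Y,m_{Y'}$, and let $\eta$ be a volume form on $Z$. Define vector fields $\xi,\xi'$ on $Z$ by
\[
\iota_\xi\eta=p^*\alpha,\qquad\iota_{\xi'}\eta=p'^*\alpha'.
\]
They span the kernels of $d(p|_Z)$ and $d(p'|_Z)$, so they are linearly independent. In a flow box for $\xi-\xi'$, choose a hypersurface $S\subseteq Z$ through $z$ that is everywhere tangent to $\xi-\xi'$ and is transverse to $\xi$ at $z$. Then $S$ is also transverse to $\xi'$ at $z$. After shrinking $S$, both $p$ and $p'$ map it diffeomorphically onto open sets. The form $p^*\alpha-p'^*\alpha'=\iota_{\xi-\xi'}\eta$ restricts to zero on $S$. Hence $p'(p|_S)^{-1}$ is a non-trivial matching.
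\end{proof}

The next lemma does not require $G$ to be a Lie group. Its proof adapts the method of \cite{EL,LN}.

\begin{lem}\label{lem:amplify}
Assume that $O$ contains a non-trivial matching, and let $\eps>0$. Then there is a random matching $f$ in $O$ with $d(\dom f)>1-\eps$. Moreover, $d(fA)=d(A)$ for every random set $A\subseteq\dom f$, and there is a random injective labelling $\dom f\to\{0,1\}^\N$.
\end{lem}

\begin{proof}
Let $f_0\colon U\to V$ be a non-trivial matching. By restriction we can assume that $U$ and $V$ are relatively compact. Let $\Pi$ be a Poisson process on $G\times[0,1]$ with intensity $c\,\lambda\otimes dt$. Almost surely its points have distinct second coordinates. We define a random bipartite multigraph on $Y\sqcup Y'$: for each $(g,t)\in\Pi$ and each $u\in U$ there is an edge $(g,t,u)$ joining $gu$ to $gf_0(u)$. This graph is locally finite, because the actions are proper. The pairs $(t,u)$, coded as binary sequences by a Borel injection, give distinct labels to the edges.

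\emph{Mass transport.} For a random set $\mathcal E$ of edges, consider the measure
\[
\theta(S):=\E\sum_{(g,t)\in\Pi}m_Y\{u\in U:(g,t,u)\in\mathcal E,\ (gu,gf_0(u))\in S\}
\]
on $O$. It is $G$-invariant. Since $g$ and $f_0$ preserve the measures, its marginals are $\E[\deg_{\mathcal E}(y)]\,m_Y$ and $\E[\deg_{\mathcal E}(y')]\,m_{Y'}$. In particular $\theta$ is a Radon measure, and so it is a multiple of $m_O$. It follows that
\begin{equation}\label{eq:mt}
\E\deg_{\mathcal E}(y)=\E\deg_{\mathcal E}(y').
\end{equation}
Thus the degrees of $y$ and $y'$ in the whole graph are Poisson variables with the same mean $D$, which is a positive multiple of $c$.

\emph{Removing short augmenting paths.} Let $\mathcal M$ be a set of pairwise disjoint edges. A simple path is \emph{augmenting} if its endpoints are not covered by $\mathcal M$ and its edges lie alternately outside and inside $\mathcal M$. Flipping the path, i.e., exchanging these two kinds of edges, covers its endpoints and uncovers no vertex.

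Fix an integer $T\ge1$. Label each simple path of odd length less than $2T$ by the sequence of its edge labels, read from its endpoint in $Y$. Each such path meets finitely many others. By Remark~\ref{rem:colour} we can colour the paths so that those of the same colour are vertex-disjoint. Start from $\mathcal M=\emptyset$ and run through a sequence in which each colour occurs infinitely often. At each step, flip all augmenting paths of the current colour. Whenever an edge is flipped, one of the finitely many vertices within distance $2T$ of it becomes covered for the first time. So each edge is flipped finitely often, and the process converges to a random set $\mathcal M$ of disjoint edges. This set has no augmenting path of length less than $2T$: such a path would be augmenting at all late steps, and would then be flipped.

The set $\mathcal M$ defines a random bijection $f$ between subsets of $Y$ and $Y'$. It agrees with a map $gf_0g^{-1}$ on each of countably many Borel pieces, so it is a matching in $O$. Its domain inherits the edge labels, and \eqref{eq:mt} gives $d(fA)=d(A)$.

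\emph{The density estimate.} Let $A_0:=Y\setminus\dom f$. Inductively, let $B_j$ be the set of neighbours of $A_j$, and set $A_{j+1}:=A_0\cup f^{-1}(B_j)$. Each point of $A_j$ is reached from $A_0$ by an alternating path of length at most $2j$. For $j<T$, an uncovered point of $B_j$ would thus give an augmenting path of length less than $2T$. Hence $B_j$ is covered, and $d(A_{j+1})=d(A_0)+d(B_j)$. Applying \eqref{eq:mt} to the edges issuing from $A_j$, we get
\[
\E[\deg(y)\one_{A_j}(y)]\le\E[\deg(y')\one_{B_j}(y')].
\]
Both degrees satisfy $\E|\deg-D|\le\sqrt D$, so $d(B_j)\ge d(A_j)-2/\sqrt D$. Summing over $j<T$ gives $1\ge d(A_T)\ge T\,(d(A_0)-2/\sqrt D)$. Thus $d(A_0)\le1/T+2/\sqrt D$, which is less than $\eps$ for large $T$ and $c$.
\end{proof}

We now return to $X=G/K$. For $a\in G$, let $O_a$ be the orbit of $(o,ao)$, with the image of $\lambda$ under $g\mapsto(go,gao)$ as its invariant measure. The marginals are $m$ and $\Delta(a)^{-1}m$. So if $\Delta(a)=1$, matchings in $O_a$ preserve $m$.

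\begin{lem}\label{lem:prolie}
If $G$ is pro-Lie and $\Delta(a)=1$, then $O_a$ contains a non-trivial matching.
\end{lem}

\begin{proof}
Let $\pi_j\colon X\to X_j:=G/N_jK$ be the projection, and let $o_j,m_j,O^j$ be the images of $o,m,O_a$. The image in $O^j$ of the invariant measure of $O_a$ has both marginals equal to $m_j$. Lemma~\ref{lem:seed}, applied to $G/N_0$, gives a matching $f_0\colon U_0\to V_0$ in $O^0$ with $0<m_0(U_0)<\infty$.

Suppose that a matching $f_j\colon U_j\to V_j$ in $O^j$ has been constructed. The compact Lie group $N:=N_j/N_{j+1}$ acts transitively on each fibre of $X_{j+1}\to X_j$. Let $Y,Y'$ be the fibres over $o_j$ and $ao_j$. Since $N$ is normal in $G/N_{j+1}$, conjugation by $a$ is an isomorphism between the stabilizers in $N$ of $o_{j+1}$ and $ao_{j+1}$. We apply Lemmas~\ref{lem:seed} and~\ref{lem:amplify} to the $N$-orbit of $(o_{j+1},ao_{j+1})$, with its invariant probability measure. By \eqref{eq:density}, this orbit contains a matching $e$ whose domain has measure at least $1-2^{-j-1}$.

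Using a Borel section of $G\to O^j$, choose a Borel map $x\mapsto g_x$ on $U_j$ with $g_x(o_j,ao_j)=(x,f_j(x))$. Define $f_{j+1}$ to be $g_xeg_x^{-1}$ in the fibre over $x$. The conditional measures of $m_{j+1}$ on the fibres are the $N$-invariant probability measures, and $G$ permutes them. Hence $f_{j+1}\colon U_{j+1}\to V_{j+1}$ is a matching in $O^{j+1}$. It lies over $f_j$, and $m_{j+1}(U_{j+1})\ge(1-2^{-j-1})m_j(U_j)$.

Let $U:=\bigcap_j\pi_j^{-1}U_j$ and $V:=\bigcap_j\pi_j^{-1}V_j$. Then $m(U)=\lim_jm_j(U_j)>0$. The space $X$ is the inverse limit of the $X_j$, so the compatible bijections $f_j$ define a Borel bijection $f\colon U\to V$. Its graph lies in $O_a$, because $O_a$ is closed. For a Borel set $S\subseteq U_i$, the map $f$ takes $U\cap\pi_i^{-1}S$ onto $V\cap\pi_i^{-1}f_iS$. These sets have equal measure, as we see by letting $j\to\infty$ in
\[
m(\pi_j^{-1}U_j\cap\pi_i^{-1}S)=m(\pi_j^{-1}V_j\cap\pi_i^{-1}f_iS)\qquad(j\ge i).
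\]
The sets $U\cap\pi_i^{-1}S$ form an algebra generating the Borel subsets of $U$. Therefore $f$ preserves $m$.
\end{proof}

\subsection{From matchings to homeomorphisms}

\begin{lem}\label{lem:close}
Let $G$ be pro-Lie, $\Delta(a)=1$ and $\eps>0$. There are random $m$-preserving Borel involutions $\tau,\tau'$ of $X$ such that $\Pb(\tau'\tau(o)\in Kao)>1-\eps$.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:prolie} and~\ref{lem:amplify}, $O_a$ contains a random matching $f$ with labelled domain of density greater than $1-\eps/2$. The arrows $x\to f(x)$ divide $X$ into finite cycles, finite paths (possibly single points) and infinite paths. We cut the infinite paths as in Rokhlin's lemma.

Fix an integer $T>2/\eps$, and let $Z$ be the set of points on infinite paths at which $f^T$ is defined. It contains all but at most $T$ points of each infinite path. Call two points of $Z$ neighbours if their distance along a path is at most $T$. Colour $Z$ as in Remark~\ref{rem:colour}. Going through the colours, select each point that has no previously selected neighbour. This gives a random maximal set $S\subseteq Z$ containing no two neighbours. The sets $S,fS,\dots,f^TS$ are disjoint and have the same density, so $d(S)<\eps/2$.

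Delete the arrows starting in $S$. By maximality, all components are now finite. Number each component as $x_0,\dots,x_{k-1}$ along the arrows, starting from the first point of a path or from the point of a cycle with the lexicographically least label. Set $\tau(x_i):=x_{-i}$ and $\tau'(x_i):=x_{1-i}$, with indices modulo $k$. These involutions are piecewise integer powers of $f$, so they preserve $m$. Since $\tau'\tau(x_i)=x_{i+1}$, we have $\tau'\tau=f$ on $\dom f\setminus S$. Finally, $(o,f(o))\in O_a$ means that $f(o)\in Kao$.
\end{proof}

To obtain homeomorphisms we use three classical results.
\begin{description}
\item[Oxtoby--Ulam \cite{OU}.] A non-atomic Borel probability measure on $[0,1]^n$ that is positive on non-empty open sets and vanishes on the boundary is the image of Lebesgue measure under a homeomorphism of the cube.
\item[Oxtoby--White \cite{Wh}, see also \cite{Ox}.] Let $n\ge2$ and $\delta>0$. Every Borel bijection of $(0,1)^n$ preserving Lebesgue measure agrees, outside a set of measure less than $\delta$, with a measure-preserving homeomorphism of $(0,1)^n$ onto itself.
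\item[Jankov--von Neumann {\cite[Theorem 18.1]{Kec}}.] If all vertical sections of a Borel subset of a product of two Polish spaces are non-empty, then the set contains the graph of a universally measurable map.
\end{description}

In the next two lemmas $G$ is a Lie group and $X$ is connected, of dimension $n\ge2$. A \emph{cell} is the image of a smooth embedding of $[0,1]^n$ in $X$.

\begin{lem}\label{lem:cell}
Let $\tau$ be an $m$-preserving involution of a cell $Q$, and let $\delta>0$. There is an $m$-preserving homeomorphism of $Q$ that fixes $\partial Q$ pointwise and differs from $\tau$ on a set of measure less than $\delta$.
\end{lem}

\begin{proof}
By the Oxtoby--Ulam theorem we can identify $Q$ with $\{w\in\mathbb C:|w|\le1\}\times[0,1]^{n-2}$, and $m$ with a multiple of Lebesgue measure. Let $s_0(w,t):=(-w,t)$ for $|w|\le r$, and let $s_0$ be the identity elsewhere. Choose $r$ so that the fixed sets of $s_0$ and $\tau$ have the same measure. By the isomorphism theorem for non-atomic standard measure spaces, applied to the fixed sets and to transversals of the two-point orbits, $\tau=us_0u^{-1}$ almost everywhere for a measure-preserving Borel bijection $u$ of the interior of $Q$.

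The Oxtoby--White theorem gives a measure-preserving homeomorphism $v$ of the interior with $m\{u\ne v\}=m\{u^{-1}\ne v^{-1}\}<\delta/3$. Choose a continuous function $\vartheta$ such that the twist $s(w,t):=(e^{i\vartheta(|w|,t)}w,t)$ is the identity near $\partial Q$ and satisfies $m\{s\ne s_0\}<\delta/3$. Then $vsv^{-1}$ preserves $m$ and has compact support in the interior. Its extension by the identity is the required homeomorphism.
\end{proof}

We call a random $m$-preserving bijection $h$ \emph{approximable} if for each $\eps>0$ there is a random $h'\in\Homeo(X,m)$, possibly on an enlarged probability space, with $\Pb(h(o)\ne h'(o))<\eps$.

\begin{lem}\label{lem:lusin}
Every finite product of random $m$-preserving Borel involutions is approximable.
\end{lem}

\begin{proof}
\emph{Products.} Let $h_1,h_2$ be approximable, let $h_1',h_2'$ be approximations, and set $A:=\{h_1\ne h_1'\}$. Then
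\[
\Pb\big(h_1h_2(o)\ne h_1'h_2'(o)\big)\le\Pb\big(h_2(o)\ne h_2'(o)\big)+d(h_2^{-1}A).
\]
Fix a compact set $C$ of positive measure. For each compact set $C'$, \eqref{eq:density} gives
\[
d(h_2^{-1}A)\,m(C)=\E\,m(A\cap h_2C)\le\E\,m(h_2C\setminus C')+d(A)\,m(C').
\]
The first term on the right is small for large $C'$, by dominated convergence. Once $C'$ is fixed, we can choose $h_1'$ so that the second term is small. Thus $h_1h_2$ is approximable, and it remains to consider a single involution $\tau$.

\emph{Reduction to disjoint cells.} Since $X$ is connected, any two points lie in the interior of a common cell. By second countability, countably many cells suffice for all pairs. List them as $Q_1,Q_2,\dots$, repeating each one infinitely often. Let $\Pi_1,\Pi_2,\dots$ be Poisson processes on $G$ with intensity $\lambda$, independent of each other and of $\tau$. We \emph{retain} $g\in\Pi_k$, and the cell $gQ_k$, at stage $k$ if $gQ_k\cap g'Q_k=\emptyset$ for every other $g'\in\Pi_k$. The cells retained at one stage are disjoint and form a locally finite family.

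Suppose that $x,y$ lie in the interior of $Q_k$. Take a compact neighbourhood $W$ of the identity such that $x,y\in gQ_k$ for all $g\in W$. With positive probability, $\Pi_k$ has one point in $W$ and no other point in the compact set $\{g:gQ_k\cap WQ_k\ne\emptyset\}$. In that event a retained cell contains $x$ and $y$. By independence, almost surely $o$ and $\tau(o)$ lie in a common retained cell at some stage.

Let $\kappa(x)\in\N\cup\{\infty\}$ be the first stage at which a retained cell contains $x$ and $\tau(x)$. Note that $\kappa\tau=\kappa$. Let $\tau_k$ be the random involution equal to $\tau$ on $\{\kappa=k\}$ and to the identity elsewhere. The product $\tau_1\cdots\tau_k$ agrees with $\tau$ on $\{\kappa\le k\}$, and the density of this set tends to $1$. So it suffices to prove that each $\tau_k$ is approximable.

\emph{Approximation in the cells.} Fix $k$ and $\delta>0$, and write $Q=Q_k$. The map $\tau_k$ preserves each cell $gQ$ retained at stage $k$, and is the identity outside these cells. The involution $u_g:=g^{-1}\tau_kg|_Q$ is unchanged when $(\omega,g)$ is replaced by $(\gamma\omega,\gamma g)$, for $\gamma\in G$. By Lemma~\ref{lem:cell} and the Jankov--von Neumann theorem, there is a universally measurable map $\Phi$ from the involutions in $\Aut(Q,m)$ to the $m$-preserving homeomorphisms fixing $\partial Q$ pointwise, with $m\{u\ne\Phi(u)\}<\delta$. The measure $S\mapsto\E\,\#\{g\text{ retained}:u_g\in S\}$ is a countable sum of finite measures. So we can make $\Phi$ Borel by changing it on a null set for this measure, and almost surely the inequality still holds for every $u_g$.

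Define $h'$ to be $g\Phi(u_g)g^{-1}$ on each retained cell $gQ$, and the identity elsewhere. This is a random element of $\Homeo(X,m)$. By \eqref{eq:density},
\[
\Pb(\tau_k(o)\ne h'(o))\,m(C)\le\delta\,\lambda\{g:gQ\cap C\ne\emptyset\}.
\]
The last factor is finite and does not depend on $\delta$, so $\tau_k$ is approximable.
\end{proof}

\begin{prop}\label{prop:key}
In each of the cases (i)--(iii) of Theorem~\ref{thmB}, for all $y\in X$ and $\eps>0$ there is a random $h\in H$ with $\Pb(h(o)\in Ky)>1-\eps$.
\end{prop}

\begin{proof}
Write $y=ao$. Case (iii) follows from Lemma~\ref{lem:close}. In the other cases $X$ is connected, so $G=G^\circ K$, where $G^\circ$ is the identity component.

If $\dim X=0$ there is nothing to prove. If $\dim X=1$, an invariant Riemannian metric makes $X$ a line or a circle on which $G$ acts by isometries. Let $h_0$ be the translation taking $o$ to $y$. It commutes with $G^\circ$, so its conjugates under $G$ are the maps $kh_0k^{-1}\in\{h_0,h_0^{-1}\}$ with $k\in K$. Each of them takes $o$ into $Ky$, and we let $h$ be a uniformly chosen conjugate.

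Let $\dim X\ge2$. If $\Delta(a)=1$, Lemmas~\ref{lem:close} and~\ref{lem:lusin} give the required $h\in\Homeo(X,m)$. This settles case (ii). If $\Delta(a)\ne1$, then $\Delta$ is non-trivial on $G^\circ$, since it is trivial on $K$. Take a vector in the Lie algebra on which $d\Delta$ does not vanish, and let $\zeta$ be its average under $\mathrm{Ad}(K)$. As $d\Delta$ is $\mathrm{Ad}$-invariant, $d\Delta(\zeta)\ne0$. Hence some $c=\exp(t\zeta)$ satisfies $\Delta(ac)=1$. Since $c$ commutes with $K$, the formula $R(go):=gco$ defines a homeomorphism of $X$ commuting with $G$, and $R(Kao)=Kaco$. If $h$ is the random homeomorphism already obtained for the point $aco$, then $R^{-1}h$ works for $ao$.
\end{proof}

\subsection{Proof of the representation theorem}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Fix $0<\eps<1$. We denote by $\nu_\mu$ the kernel of $F_\mu$, and by $\mathcal P$ the set of permutant probability measures on $H$. It is closed in the Polish space of all probability measures on $H$.

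Given $y\in X$, apply Proposition~\ref{prop:key} with $\eps/2$, and let $\mu\in\mathcal P$ be the law of $h^{-1}$. Since $\E\,\varphi(h(go))=\E\,\varphi(gh(o))$, the kernel $\nu_\mu$ is the law of $h(o)$. Its restriction to $Ky$ is $K$-invariant, and so equals $p\,\sigma_y$ with $p>1-\eps/2$. Therefore
\begin{equation}\label{eq:approx}
\|\nu_\mu-\sigma_y\|\le\eps.
\end{equation}

We next make this choice measurable in $y$. Let $\chi_j\in C_c(X)$ be probability densities whose supports shrink to $o$. For every permutant measure $\mu$ and every $\varphi\in C_c(X)$,
\begin{equation}\label{eq:limit}
\int\varphi\,d\nu_\mu=\lim_{j\to\infty}\int_H\int_X\chi_j(x)\,\varphi(h^{-1}x)\,dm(x)\,d\mu(h).
\end{equation}
The inner integral is continuous in $h$ and bounded by $\|\varphi\|_\infty$. So the left-hand side is a Borel function of $\mu\in\mathcal P$. Total variation can be computed from countably many functions $\varphi$, and hence the pairs $(y,\mu)$ satisfying \eqref{eq:approx} form a Borel set. The Jankov--von Neumann theorem gives a universally measurable choice $y\mapsto\mu_y$.

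Now let $\nu$ be any kernel and set $\mu:=\int\mu_y\,d\nu(y)$. This is a permutant measure. By \eqref{eq:limit} and dominated convergence, $\nu_\mu=\int\nu_{\mu_y}\,d\nu(y)$. Since $\nu=\int\sigma_y\,d\nu(y)$, we get
\[
\|\mu\|\le\|\nu\|,\qquad\|\nu-\nu_\mu\|\le\eps\|\nu\|.
\]
We remove the error by iteration, as in the proof of the open mapping theorem. Let $\nu^{(0)}$ be the kernel of $F$. Given $\nu^{(j)}$, let $\mu^{(j)}$ be the measure just constructed from it, and set $\nu^{(j+1)}:=\nu^{(j)}-\nu_{\mu^{(j)}}$. This is again a kernel, and $\|\mu^{(j)}\|\le\|\nu^{(j)}\|\le\eps^j\|F\|$. So $\mu:=\sum_j\mu^{(j)}$ is a permutant measure with
\[
F_\mu=F,\qquad\|\mu\|\le\frac{\|F\|}{1-\eps}.
\]
Together with Proposition~\ref{prop:easy}, this proves the first statement.

Finally, suppose that $\Delta(a)\ne1$, and let $F$ be the linear GENEO with kernel $\sigma_{ao}$. For $\varphi\in C_c(X)$ we have
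\[
\int F(\varphi)\,dm=\int_K\int_G\varphi(gkao)\,d\lambda(g)\,dk=\Delta(a)^{-1}\int\varphi\,dm,
\]
where $dk$ is the Haar probability measure of $K$. If $F=F_\mu$ and $H$ preserves $m$, the same integral equals $\mu(H)\int\varphi\,dm$. On the other hand, letting $\varphi$ increase to the constant $1$ in $F(\varphi)=F_\mu(\varphi)$ gives $\mu(H)=1$. This is a contradiction.
\end{proof}

The next example shows that the pro-Lie assumption cannot be dropped from case (iii).

\begin{ex}\label{ex:shift}
Let $G=(\Z/2\Z)^\Z\rtimes\Z$, where $\Z$ acts by shifts. This group has a compact open normal subgroup, so it is unimodular. Let $K$ consist of the sequences vanishing at negative indices, and let $a$ be the generator of $\Z$ for which $aKa^{-1}$ contains $K$ with index $2$. Then $R(go):=gao$ is a proper continuous equivariant map with $R_*m=m$, and $F(\varphi):=\varphi R$ is a linear GENEO.

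Each fibre of $R$ has two points. They are exchanged by the measure-preserving involution $go\mapsto gbo$, where $b\in aKa^{-1}\setminus K$. So $m(RS)=2m(S)$ for every Borel set $S$ on which $R$ is injective. Consequently, each element of $\Aut(X,m)$ agrees with $R$ only on a null set. If $F=F_\mu$ for a measure $\mu$ on $\Aut(X,m)$, then testing against products of functions in $C_c(X)$ gives the equality of locally finite signed measures
\[
(\mathrm{id},R)_*m=\int(\mathrm{id},h^{-1})_*m\;d\mu(h)
\]
on $X\times X$. This is impossible, because the graph of $R$ carries the left-hand side and is null for the right-hand side.
\end{ex}

\section{Representation of linear GENEOs via permutant measures}\label{sec:geneo}

We now add the requirement of non-expansiveness.

\begin{thm}\label{thmC}
Let $F$ be a map from $C_0(X)$ to itself.
\begin{enumerate}
\item Assume that $X$ is countable and discrete, and that $G$ acts transitively and satisfies condition (a) of Corollary~\ref{cor:trans}. Then $F$ is a linear GENEO if and only if $F=F_\mu$ for a permutant measure on $\Aut(X)$ with $\|\mu\|\le1$.
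\item Assume one of the conditions (i)--(iii) of Theorem~\ref{thmB}. Then $F$ is a linear GENEO if and only if, for every $\eps>0$, $F=F_\mu$ for a permutant measure on $H$ with $\|\mu\|\le1+\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
If $F$ is a linear GENEO, the measures are provided by Corollary~\ref{cor:trans} and Theorem~\ref{thmB}. The converse implications follow from Proposition~\ref{prop:easy}.
\end{proof}

For homeomorphisms, the bound $1+\eps$ cannot be replaced by $1$.

\begin{prop}\label{prop:sphere}
Let $G=\mathrm{SO}(3)$ act on the unit sphere $S^2$, and let $0<r<\pi$. Let $F(\varphi)(x)$ be the mean of $\varphi$ on the circle of points at spherical distance $r$ from $x$. Then $F$ is a linear GENEO, and every permutant measure $\mu$ on $\Homeo(S^2)$ with $F_\mu=F$ satisfies $\|\mu\|>1$.
\end{prop}

\begin{proof}
The kernel of $F$ is a probability measure, so $F$ is a linear GENEO and fixes the constant functions. Hence $\mu$ has total mass $1$. If $\|\mu\|\le1$, then $\mu$ is a probability measure. For each $x$, the point $h^{-1}(x)$ is then at distance $r$ from $x$ for $\mu$-almost every $h$. Using a countable dense set of points and continuity, we find a homeomorphism that moves every point by exactly $r$. The initial directions of the shortest geodesics from the points to their images form a continuous unit vector field on $S^2$. This contradicts the hairy ball theorem.
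\end{proof}

Thus, unlike in the finite case, a positive operator may require negative weights. By Theorem~\ref{thmB}, their total mass can be made arbitrarily small in this example.

\section{Discussion}\label{sec:discussion}

We have shown that the representation of linear GEOs by permutant measures does not depend on the finiteness of the domain. On countable sets the only obstructions come from the row and column sums, whatever the group is. On connected homogeneous Riemannian manifolds, including spheres, Grassmannians and hyperbolic spaces, there is no obstruction. In that case the Banach space of linear GEOs is isometrically a quotient of the space of permutant measures on the homeomorphism group.

Our results concern existence. The measures we construct need not have finite support, and we make no claim about computational efficiency. We have not treated operators between different domains, which are the subject of \cite{CFQ}. We also leave two questions open: whether homeomorphisms suffice for every transitive action of a compact metrizable group, and whether the infimum in case (iii) of Theorem~\ref{thmB} is always attained.

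\end{document}
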